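\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Depth-penalized multitask regression without spherical symmetry:\\ oracle properties at the optimal signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majumdar and Chatterjee obtained oracle properties of a one-step depth-penalized estimator in fixed dimensions, for a spherical reference distribution, and conjectured that sphericity can be relaxed. We extend the estimator to arbitrary reference distributions and prove its oracle properties, allowing both predictors and responses to outnumber the samples. We then show that the extended family is optimal for every class of possible non-zero rows. For uncorrelated predictors and a large enough sample, if any method recovers the row support with probability bounded away from zero, then some depth-penalized estimator equals oracle least squares with probability tending to one, after the signal is increased by an arbitrarily small factor. For rows that are themselves sparse we find the threshold with its exact constant. Spherical reference distributions can miss it by a polynomial factor.
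\end{abstract}

\section{Introduction}

We work with the multitask regression model
$$Y=XB_0+E,$$
in which $X$ is $n\times p$, $B_0$ is $p\times q$, and the rows of $E$ are independent $\cN_q(0,\Sigma)$ vectors. The rows $b_{0j}$ of $B_0$ are non-zero exactly on a set $S$ of size $s$, $1\le s<p$. The benchmark for a sparse estimator is the \emph{oracle} $\tilde B$, the least squares estimate with all rows outside $S$ set to zero.

For a single response, Fan and Li (2001) and Zou (2006) showed that penalized estimators can have the limiting distribution of the oracle. Zou and Li (2008) achieved this with one step of local linear approximation of a nonconvex penalty. Fan, Xue and Zou (2014) proved that such steps can return the oracle exactly in high dimensions. The signal strength needed to find the support was studied by Butucea et al.\ (2018) for normal means, and by Ndaoud and Tsybakov (2020) for Gaussian designs.

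For multiple responses, the answer also depends on the shape of the non-zero rows, and earlier work treats one shape at a time. Rows of large Euclidean norm are recovered by the group lasso (Obozinski et al., 2011; Lounici et al., 2011) and by concave group penalties (Huang et al., 2012). Butucea et al.\ (2023) found the minimax selector for independent observations from two known laws, and deduced necessary and sufficient conditions for group selection in the normal means model. Sparse rows were studied by Kolar et al.\ (2011) and Liu et al.\ (2025), whose upper and lower bounds are compared at the level of rates. Butucea, Ingster and Suslina (2015) obtained exact constants for a submatrix of means, where all rows have the same support. Majumdar and Chatterjee (2016), henceforth MC, built row penalties from the data depth with respect to a reference distribution $F$. Their main result, Theorem 3.1, gives oracle properties of the one-step estimate from their LARN algorithm for fixed $p,q,B_0$ and spherically symmetric $F$. They conjectured that the last assumption can be weakened.

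This paper removes that assumption and shows what is gained by doing so. Theorem \ref{thm:oracle} gives oracle properties for arbitrary $F$, with growing dimensions and shrinking signals, under a condition on the Gaussian measure of two depth regions. Theorem \ref{thm:opt} shows that a suitable $F$ attains the information-theoretic signal threshold for an \emph{arbitrary} set of possible rows. The constant is exact for uncorrelated predictors. We know of no earlier optimality result of this generality, for any method. Theorem \ref{thm:sparse} computes the threshold for sparse rows and attains it with a tractable estimator when $n\gg s\log p$. All proofs are in the appendix.

\section{Depth-based regularization}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Ball$ for the Euclidean unit ball, $x_j$ for the columns of $X$, and $\Phi$ for the standard normal distribution function. A convex body is a compact convex set with non-empty interior. Throughout,
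$$\ell=\sqrt{\log p},\qquad G\sim\cN_q(0,\Sigma),$$
and units are chosen so that the positive definite matrix $\Sigma$ has $\|\Sigma\|\le1$. Every object not called fixed or constant may depend on $n$. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and ``with high probability'' for ``with probability tending to one''.

\subsection{Data depth}

A depth function $D(z,F)$ measures how central a point $z\in\R^q$ is for a distribution $F$ (Zuo and Serfling, 2000). The sets $\{z:D(z,F)\ge d\}$ are its \emph{depth regions}. With $V\sim F$, halfspace depth is $\inf_{\|u\|=1}\Pb(u^TV\ge u^Tz)$. Projection depth is $1/(1+O_F(z))$, where
$$O_F(z)=\sup_{\|u\|=1}\frac{|u^Tz-\operatorname{med}(u^TV)|}{\operatorname{MAD}(u^TV)}.$$
Both have convex regions. Conversely, any symmetric convex body is almost such a region.

\begin{Lemma}\label{lem:F}
Let $K_1\subset\operatorname{int}K_2$ be convex bodies symmetric about the origin. There is a centrally symmetric $F$ whose projection depth region at level $1/2$ and halfspace depth region at level $1/4$ are the same set $K$, with $K_1\subset K\subset K_2$.
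\end{Lemma}

\subsection{Motivation}

MC penalize each row by an \emph{inverse depth}, a bounded decreasing transform of $D(b_j,F)$. A row whose initial estimate is deep is shrunk heavily, and an outlying row is left almost alone. A depth region therefore acts as the acceptance region of a test of $b_{0j}=0$. For spherical $F$ it is a ball. By Lemma \ref{lem:F}, a general $F$ gives essentially every symmetric convex region, and tests with convex acceptance regions form a complete class for a Gaussian mean (Birnbaum, 1955). This suggests that depth penalties are optimal as a family. To prove it, we must control the interference between rows in a non-Euclidean geometry, and compare against selectors that need not treat the rows separately.

\section{The LARN algorithm for a general reference distribution}

\subsection{Formulation}

Let $D$ be any depth function, $F$ any distribution, and $\omega$ a nondecreasing function with values in $[0,\infty]$. Put $w(z)=\omega(D(z,F))$. Let $\|\cdot\|_\diamond$ be a norm with $\|b\|\le\|b\|_\diamond\le\chi\|b\|$. Given standardized initial estimates $z_1,\dots,z_p$ of the rows, the one-step estimate is
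\begin{equation}\label{eq:est}
\hat B=\arg\min_B\Big[\|Y-XB\|_F^2+\lambda\sum_{j=1}^pw(z_j)\|b_j\|_\diamond\Big].
\end{equation}

Suppose the inverse depth has the form $p_F(\|b\|_\diamond)$ with $p_F$ concave. Then $p_F'$ is a nondecreasing function of the depth, and (\ref{eq:est}) with $w(z)=p_F'(\|z\|_\diamond)$ is one step of local linear approximation. This covers the spherical case of MC. It also covers projection depth with any centrally symmetric $F$ for which $O_F$ is a norm. In the remaining cases MC do not define a one-step estimate, and we take (\ref{eq:est}) as the definition. We allow $p_F$ to become flat, as the SCAD penalty does. For instance, the penalty $\min\{O_F(b),1\}$ corresponds to $\omega(d)=1\{d\ge1/2\}$.

The weights enter our analysis only through two convex bodies $K_1\subset K_2$, typically two depth regions. They need not be symmetric or of the same shape. With $\underline w=\inf_{z\in K_1}w(z)$ and $\overline w=\sup_{z\notin K_2}w(z)$, we assume

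\medskip
\noindent(A1) $\lambda\underline w\gg\sqrt{n(q+\log p)}$ and $\lambda\overline w\chi\sqrt{s/n}\to0$.
\medskip

\noindent The design is of one of two kinds.

\medskip
\noindent(D1) $X$ is deterministic, $p\le n$, and $C=X^TX/n$.

\noindent(D2) The rows of $X$ are independent $\cN_p(0,C)$ vectors, independent of $E$. The matrix $C$ is known, and $p\to\infty$.
\medskip

\noindent In both cases $C$ has unit diagonal and eigenvalues in $[c,1/c]$ for a constant $c>0$. We put $\Omega=C^{-1}$ and $n_j=n/\Omega_{jj}$.

\subsection{Computation of the starting value}\label{sec:start}

Under (D1) we start from least squares, as MC do, and set $z_j=\sqrt{n_j}\,\hat b_{j,\mathrm{LS}}$.

Under (D2) least squares may not be available. We take integers $r$ and $m$ with $s\le r\le p/3$ and $m<n$, and put
$$f(z)=\operatorname{dist}\big(z,\ K_1\cap(-K_1)\big).$$
Let $(X',Y')$ be the first $m$ samples and $(X'',Y'')$ the others.
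\begin{enumerate}
\item Write $X'=Z+W$, where $Z$ and $W$ are independent with $\cN(0,cI)$ and $\cN(0,C-cI)$ rows. This is done by drawing $Z$ from its conditional law given $X'$. For a set $T$ of predictors, let $u_j(T)$ be the residual of the column $Z_j$ after projection on the columns of $Z_{T\setminus j}$ and $W_T$, scaled to unit length.
\item Start from $T=\emptyset$, and repeat the following $\lceil\log_2(2+\|Y'\|_F)\rceil$ times: replace $T$ by the $3r$ indices $j$ with the largest values of $f(Y'^Tu_j(T))$. Call the result $\hat T$.
\item Let $u_j$ be the residual of $X''\Omega e_j$ after projection on the columns of $X''_{\hat T\setminus j}$, scaled to unit length. Set $z_j=Y''^Tu_j$.
\end{enumerate}
When $C=I$ we may take $Z=X'$ and $W=0$. Step 2 adapts hard thresholding pursuit (Foucart, 2011), ranking rows by their distance from a depth region. Step 3 is a debiasing step in the sense of Zhang and Zhang (2014). Performing it on a second subsample follows Ndaoud and Tsybakov (2020). The estimate (\ref{eq:est}) itself uses all $n$ samples.

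\subsection{The one-step estimate and its oracle properties}

For $0\le\varepsilon<1$ define
\begin{equation}\label{eq:R}
R_\varepsilon=(p-s)\,\Pb(G+\varepsilon\ell\Ball\not\subset K_1)+\sum_{j\in S}\Pb\big((1-\varepsilon)\sqrt{n_j}\,b_{0j}+G\in K_2\big).
\end{equation}
Under (D2) we need one more quantity. Let $h(\theta)=\E f(\theta+G)-\E f(G)$, and let $N_t$ be the norm with unit ball $\{h\le t\}$. Let $\tau$ be the smallest number such that
$$\E\,N_t\Big(\sum_{k=1}^r\zeta_ky_k\Big)^2\le\tau^2\sum_{k=1}^rN_t(y_k)^2\qquad\text{for all }t\ge\ell,\ y_1,\dots,y_r\in\R^q,$$
where the $\zeta_k$ are independent standard normals. This is a Gaussian type 2 constant.

\begin{Theorem}\label{thm:oracle}
Assume (A1) and one of the following:
\begin{itemize}
\item[(a)] (D1) holds and $R_0\to0$;
\item[(b)] (D2) holds, $r(\log p+\tau^2)\ll m\ll n$, and $R_\varepsilon\to0$ for some fixed $\varepsilon\in(0,1)$.
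\end{itemize}
Then:
\begin{itemize}
\item[(1)] With high probability $\hat B$ is unique and $\hat b_j=0$ for every $j\notin S$.
\item[(2)] $(X_S^TX_S)^{1/2}(\hat B_S-B_{0S})=\mathbf G+\Delta$, where $\operatorname{vec}(\mathbf G)\sim\cN_{sq}(0,\Sigma\otimes I_s)$ and $\|\Delta\|_F\to0$ in probability.
\item[(3)] If $\overline w=0$, then $\Pb(\hat B=\tilde B)\to1$.
\end{itemize}
Conversely, suppose (D1) holds, $K_1=K_2$, and $w$ is the indicator of this set. Then $\Pb(\hat B=\tilde B)\le e^{-cR_0}$ for every $\lambda>0$, so the condition $R_0\to0$ is necessary.
\end{Theorem}

Case (a) puts no restriction on $q$. The next lemma shows that case (b) allows any $q$ as well.

\begin{Lemma}\label{lem:tau}
Suppose $\ell\ge1$ and $\Pb(f(G)=0)\ge1/2$, as holds for large $n$ in case (b).
\begin{itemize}
\item[(i)] Always $\tau^2\le\min(r,q)$.
\item[(ii)] If $\Sigma=I$ and $K_1\subset(\sqrt q+3\ell)\Ball$, then $\tau^2\le26+10\sqrt{q/\log p}$.
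\item[(iii)] If $K_1$ is symmetric and $\Pb(G\in(1-a)K_1)\ge1/2$ for some $a\in(0,1)$, then $\tau\le4(1+\tau_1)/a$. Here $\tau_1$ is the Gaussian type 2 constant of the norm with unit ball $K_1$.
\end{itemize}
\end{Lemma}

\noindent\textit{Remark.} The setting of MC has fixed $p,q,B_0,\Sigma,F,\omega$ and norm, a convergent Gram matrix, and the unstandardized start $z_j=\hat b_{j,\mathrm{LS}}$. Suppose $w$ is bounded on compact sets not containing the origin, and $w(b)\ge c_1\|b\|^{-a}$ near the origin for constants $a,c_1>0$. Let $\lambda/\sqrt n\to0$ and $\lambda n^{(a-1)/2}\to\infty$. The null rows of $\hat B_{\mathrm{LS}}$ are $O_P(n^{-1/2})$. Hence Lemma \ref{lem:kkt} below applies with constant $\overline w$ and $\underline w=c_1(\sqrt n/M_n)^a$, where $M_n\to\infty$ slowly. It gives (1) and (2), and so the conclusions of their theorem, for any $F$.

MC state their hypothesis on $p_F'$ as an upper bound, but their proof uses it as a lower bound, as we do. An upper bound is not enough. A bounded $p_F'$ with $a=3$ and $\lambda=1$ satisfies it, and gives $\hat B=\hat B_{\mathrm{LS}}+O(1/n)$.

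\section{Independent responses}

In this section $\Sigma=I$, $p\to\infty$ and $s=o(p)$. Any known $\Sigma$ reduces to this case by whitening the responses.

\subsection{Minimax optimal performance}

Let $\Theta\subset\R^q\setminus\{0\}$ be any non-empty set. It may encode sparsity, signs, smoothness across tasks, or any other knowledge about a non-zero row. Let $\mathcal B(\Theta)$ be the set of matrices with exactly $s$ non-zero rows, all in $\Theta$. We call $\Theta$ \emph{recoverable} if some selector $\hat S$ satisfies
$$\inf_{B_0\in\mathcal B(\Theta)}\Pb(\hat S=S)\ge c_0$$
for a constant $c_0>0$ and all large $n$. The selector may be randomized, may know $\Theta$ and $s$, and may take unlimited time. Let $\kappa=\max_j\Omega_{jj}^{1/2}$, the square root of the largest variance inflation factor.

\begin{Theorem}\label{thm:opt}
Assume (D1), or assume (D2) with
\begin{equation}\label{eq:n}
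n\gg s\log p+s\min\big\{s,\sqrt{q/\log p}\big\}.
\end{equation}
Let $\Theta$ be recoverable, fix $\delta>0$, and put $\Theta_\delta=\{ab:b\in\Theta,\ a\ge(1+\delta)\kappa\}$. There are a centrally symmetric $F$ and tuning parameters such that the one-step estimate with projection depth and $\omega(d)=1\{d\ge1/2\}$ satisfies
$$\inf_{B_0\in\mathcal B(\Theta_\delta)}\Pb(\hat B=\tilde B)\to1.$$
The same holds for halfspace depth with $\omega(d)=1\{d\ge1/4\}$. It also holds when $\Theta$ is a union of $p^{o(1)}$ sets that are uniformly recoverable with the same $c_0$.
\end{Theorem}

The row support of $\tilde B$ is $S$ almost surely, and $\kappa=1$ for orthogonal and for standard Gaussian designs. For these designs, therefore, no method improves on the signal strength of the best depth penalty by a constant factor, whatever $\Theta$ is. The last assertion lets one $F$ serve many candidate structures at once, with different rows following different structures.

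\subsection{Sparsity within a row}

MC are particularly interested in non-zero rows that are sparse. Here both the threshold and $F$ can be written down. Let $\|b\|_{(k)}$ be the Euclidean norm of the $k$ entries of $b$ that are largest in absolute value, and let
$$a_*=\sqrt{2\log p+2k\log(q/k)}+\sqrt{2\log s}.$$

\begin{Theorem}\label{thm:sparse}
Let $C=I$, and assume (D1), or (D2) with $n\gg s\log p$. Suppose $q/k\to\infty$, $k\log(q/k)=O(\log p)$, and $s\le p^{1-c_1}$ for a constant $c_1>0$. Fix $\delta\in(0,1)$.
\begin{itemize}
\item[(1)] Take halfspace depth, $\omega(d)=1\{d>0\}$, and $F$ uniform on a suitable ball of the norm $\|\cdot\|_{(k)}$. With suitable tuning, $\Pb(\hat B=\tilde B)\to1$ uniformly over all $B_0$ with $s$ non-zero rows and $\min_{j\in S}\sqrt n\|b_{0j}\|_{(k)}\ge(1+\delta)a_*$.
\item[(2)] Let $\Theta$ be the set of $k$-sparse vectors of norm $(1-\delta)a_*/\sqrt n$. Every selector has $\inf_{\mathcal B(\Theta)}\Pb(\hat S=S)\to0$.
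\item[(3)] Let $\Theta$ be the set of $1$-sparse vectors of norm $(q\log p)^{1/4}/\sqrt n$. Every selector that is invariant under orthogonal transformations of the responses has $\inf_{\mathcal B(\Theta)}\Pb(\hat S=S)\to0$.
\end{itemize}
\end{Theorem}

The estimate in part (1) needs only sorting, linear algebra and second-order cone programs of polynomial size. Part (3) applies to the rows selected by the group lasso, group SCAD, group MCP, and the spherical one-step estimate of MC. For $q=p$ and $k=1$, all of these fail at $\sqrt n\|b_{0j}\|=(p\log p)^{1/4}$. The exact threshold is $2\sqrt{\log p}+\sqrt{2\log s}$, and a uniform reference distribution on a cube attains it.

\section{Conclusion}

Spherical symmetry is not needed for the oracle properties of the one-step estimate, and dropping it makes depth penalties optimal for every class of rows. Some questions remain. The $F$ of Theorem \ref{thm:opt} comes from a least favourable prior and may be hard to compute for a general $\Theta$. We do not claim that the factor $\kappa$ is optimal for correlated predictors, or that the second term of (\ref{eq:n}) is necessary. For $p>n$ our starting value uses a Gaussian design with known covariance.

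\section*{References}
{\small
\begin{description}\itemsep0pt
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26.
\item Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57.
\item Butucea, C., Ingster, Y. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. arXiv:1303.5647.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. (2023). Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. arXiv:1512.01832.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. arXiv:1306.2410.
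\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. arXiv:1210.5992.
\item Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.} 49.
\item Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. arXiv:1204.6491.
\item Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. arXiv:1008.5211.
\item Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.
\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.
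\item Majumdar, S. and Chatterjee, S. (2016). Nonconvex penalized multitask regression using data depth-based penalties. arXiv:1610.07540.
\item Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145.
\item Obozinski, G., Wainwright, M. and Jordan, M. (2011). Support union recovery in high-dimensional multivariate regression. arXiv:0808.0711.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\item Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40.
\item Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
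\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. arXiv:0808.1012.
\item Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28.
\end{description}}

\appendix
\section{Proofs}

We use the following known facts, in which $\gamma$ is standard Gaussian measure.
\begin{itemize}
\item[(G1)] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by more than $Lx$ with probability at most $e^{-x^2/2}$. The singular values of a $d\times k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.
\item[(G2)] For closed $A$, $\Phi^{-1}(\gamma(A+x\Ball))\ge\Phi^{-1}(\gamma(A))+x$ (Gaussian isoperimetry).
\item[(G3)] For convex $A$ with $0<\gamma(A)<1$, the map $\theta\mapsto\Phi^{-1}(\gamma(A-\theta))$ is concave (Ehrhard, 1983). It is $1$-Lipschitz by the Neyman--Pearson lemma.
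\item[(G4)] Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).
\item[(G5)] Let $g_1,\dots,g_k$ be centered and jointly Gaussian, with joint covariance at most $\Lambda$ times its block diagonal part. Then $\Pb(g_i\in A_i\text{ for all }i)\le\prod_i\Pb(g_i\in A_i)^{1/\Lambda}$ for Borel sets $A_i$ (Chen et al., 2015, Theorem 1).
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Let $F$ be the equal mixture of the uniform law on $K_2$ and $\cN(0,v^2I)$, and let $\sigma_i$ be the support function of $K_i$. For a unit vector $u$, the variable $u^TV$ is symmetric with a positive density. Its MAD is thus its upper quartile, and both regions equal
$$K=\{z:u^Tz\le\operatorname{MAD}(u^TV)\text{ for all unit }u\}.$$
Since $\Pb(|u^TV|\le\sigma_2(u))\ge1/2$, the MAD is at most $\sigma_2(u)$. By compactness there is $\eta>0$ such that every slab $\{z:|u^Tz|\le\sigma_1(u)\}$ has uniform measure at most $1-\eta$. Hence
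$$\Pb(|u^TV|\le\sigma_1(u))\le\tfrac12(1-\eta)+\tfrac12\sigma_1(u)/v<\tfrac12$$
for all $u$, once $v$ is large. The MAD is then at least $\sigma_1(u)$, so $K_1\subset K\subset K_2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:oracle}}

We first prove two lemmas. The first is the usual argument from optimality conditions, as in Fan et al.\ (2014).

\begin{Lemma}\label{lem:kkt}
Assume (D1), or (D2) with $n\gg s\log p$. Let $\underline w,\overline w$ be numbers satisfying (A1). Suppose that with high probability the weights $w_j$ in (\ref{eq:est}) are at least $\underline w$ off $S$ and at most $\overline w$ on $S$. Then conclusions (1)--(3) hold.
\end{Lemma}

\begin{proof}
With high probability $\max_j\|x_j\|\le2\sqrt n$, and the singular values of $X_S$ are at least $\sqrt{cn}/2$. Let $\check B$ minimize (\ref{eq:est}) among matrices supported on $S$. Then $2X_S^TX_S(\check B_S-\tilde B_S)=-\lambda\Gamma$, where each row of $\Gamma$ has norm at most $\chi\overline w$. Therefore
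\begin{equation}\label{eq:close}
\|X(\check B-\tilde B)\|_F\le\lambda\overline w\chi\sqrt{s/(cn)}\to0.
\end{equation}
Let $P_S$ be the projection on the columns of $X_S$, so that $Y-X\tilde B=(I-P_S)E$. By (G1), $\max_j\|x_j^T(I-P_S)E\|=O_P(\sqrt{n(q+\log p)})$. With (\ref{eq:close}) and (A1), this shows that with high probability
$$d_j:=\lambda w_j-2\|x_j^T(Y-X\check B)\|>0\qquad\text{for all }j\notin S.$$
Expanding the square, the objective at any $B$ exceeds that at $\check B$ by at least $\|X(B-\check B)\|_F^2+\sum_{j\notin S}d_j\|b_j\|$. So $\check B$ is the unique minimizer, which proves (1). Parts (2) and (3) follow from (\ref{eq:close}), with $\mathbf G=(X_S^TX_S)^{-1/2}X_S^TE$.
\end{proof}

Now consider case (b). For large $n$ we have $\Pb(f(G)=0)\ge1/2$. By Cauchy--Schwarz and (G1),
$$(\E f(G))^2\le\tfrac12\E f(G)^2\le\tfrac12\big(1+(\E f(G))^2\big),$$
so $\E f(G)\le1$. The function $h$ is even, convex and $1$-Lipschitz, with $h(0)=0$. Jensen's inequality gives $h\ge f-1$, so its level sets are bounded. It follows that each $N_t$ is a norm and that
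\begin{equation}\label{eq:N}
N_t(y)\le\|y\|/t,\qquad N_t(y)\le\max\{1,h(y)/t\},\qquad N_{t/2}(y)\le2N_t(y).
\end{equation}
Define
$$t_0=17\ell,\qquad\eta=\frac{32(\tau+16\ell)}{c}\sqrt{\frac rm},\qquad \mathcal M_t(T)=\Big(\frac{cm}r\sum_{k\in S\setminus T}N_t(b_{0k})^2\Big)^{1/2}.$$
By assumption $\eta\to0$. The second lemma says that the rows missed by $\hat T$ are small in the geometry of $K_1$.

\begin{Lemma}\label{lem:pilot}
In case (b), $\mathcal M_{t_0}(\hat T)\le32$ with high probability.
\end{Lemma}

\begin{proof}
All data in this proof come from the first subsample, and we drop the primes. For $|T|\le3r$, let $t(T)$ be the smallest $t\in\{t_0,2t_0,4t_0,\dots\}$ with $\mathcal M_t(T)\le32$. It exists by (\ref{eq:N}), and is not random when $T$ is given. We show that each iteration halves $t(T)$ until it reaches $t_0$.

Write $u_j=u_j(T)$. It is orthogonal to $x_k$ for $k\in T\setminus j$, so
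\begin{equation}\label{eq:dec}
Y^Tu_j=\rho_jb_{0j}+v_j+E^Tu_j,\qquad\rho_j=u_j^Tx_j,\qquad v_j=\sum_{k\in S\setminus(T\cup j)}(u_j^Tx_k)b_{0k}.
\end{equation}
Put $\mu_j=\rho_jb_{0j}+v_j$ and $\xi_j=f(Y^Tu_j)-\E f(G)-h(\mu_j)$. We claim that with high probability, for all $|T|\le3r$, all $j$ and all $|J|\le r$,
\begin{equation}\label{eq:three}
\rho_j\ge\tfrac14\sqrt{cm},\qquad\sum_{j\in J}\xi_j^2\le rt_0^2,\qquad\sum_{j\in J}N_{t(T)}(v_j)^2\le r.
\end{equation}
The union bounds below run over at most $(p+1)^{5r}$ choices of sets.

\emph{The first bound.} Let $\tilde Z$ be the residual of $Z$ after projection on the columns of $W_T$. By (G1) and $m\gg r\log p$, with high probability the singular values of $\tilde Z_{T\cup J}$ lie in $[\frac12\sqrt{cm},2\sqrt{cm}]$ for all $T,J$. The length $\varrho_j$ of the residual that defines $u_j$ then lies in the same interval. We have $\rho_j=\varrho_j+u_j^TW_j$. Given $(Z,W_T)$, the last term is centered normal with variance at most $1$, because $u_j$ is orthogonal to $W_T$. A union bound gives the first inequality.

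Let $U_J$ be the matrix with columns $u_j$, $j\in J$. For $j\in T$ we have $u_j=\varrho_j\tilde Z_T(\tilde Z_T^T\tilde Z_T)^{-1}e_j$. For $j\notin T$, $u_j$ is the projection of $\tilde Z_j/\varrho_j$ on the orthogonal complement of the columns of $\tilde Z_T$. On the singular value event for $(T,J)$, each of these two groups of columns has operator norm at most $4$. The groups are orthogonal to each other, so $\|U_J\|\le4$. Both this event and $U_J$ depend only on $(Z_{T\cup J},W_T)$.

\emph{The second bound.} Given $(Z,W)$, each $\xi_j$ is centered with variance at most $1$. Also $(\sum_J\xi_j^2)^{1/2}$ is a $4$-Lipschitz function of $E\Sigma^{-1/2}$. By (G1) it exceeds $\sqrt r+16\sqrt r\ell$ with probability at most $p^{-8r}$, and a union bound applies.

\emph{The third bound.} Write $N=N_{t(T)}$ and $V=32\sqrt{r/(cm)}$, so that $\sum_{k\in S\setminus T}N(b_{0k})^2\le V^2$. For $M\subset S\setminus(T\cup J)$ put
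$$\Psi(J,M)=\Big[\sum_{j\in J}N\Big(\sum_{k\in M}(u_j^Tx_k)b_{0k}\Big)^2\Big]^{1/2}.$$
Given $(Z_{T\cup J},W_T)$, the columns of the conditional mean of $X_M$ lie in the span of $W_T$. So $U_J^TX_M$ is distributed as $U_J^T\Xi\,\Gamma^{1/2}$, where $\Xi$ is standard Gaussian and $\Gamma\preceq C_{MM}\preceq I/c$. Adding an independent Gaussian to raise $\Gamma$ to $I/c$ can only increase $\E\Psi^2$. Thus the conditional mean of $\Psi$ is at most $\tau V\sqrt{r/c}$. As a function of $\Xi$, $\Psi$ is a seminorm bounded by $4Vc^{-1/2}\|\Xi\|_F$, by Cauchy--Schwarz. By (G1), outside an event of probability $p^{-8r}$,
$$\Psi(J,M)\le(\tau+16\ell)V\sqrt{r/c}=\eta\sqrt r.$$
With high probability this holds for all $T,J,M$.

To allow $J$ to meet $S\setminus T$, we use the decoupling device of Bourgain and Tzafriri (1987). Let $A$ contain each index independently with probability $1/2$. Then
$$v_j=4\,\E_A\Big[1\{j\notin A\}\sum_{k\in(S\setminus T)\cap A}(u_j^Tx_k)b_{0k}\Big].$$
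By Jensen's inequality,
$$\Big(\sum_{j\in J}N(v_j)^2\Big)^{1/2}\le4\max_A\Psi\big(J\setminus A,(S\setminus T)\cap A\big)\le4\eta\sqrt r\le\sqrt r$$
for large $n$. This proves (\ref{eq:three}).

\emph{One iteration.} Assume (\ref{eq:three}). Let $T^+$ be the successor of $T$, and let $t=t(T)$. Fewer than $r$ indices have $|\xi_j|>t_0$, fewer than $r$ have $N_t(v_j)>1$, and at most $r$ lie in $S$. Since $|T^+|=3r$, some $j\in T^+$ is in none of these groups. It satisfies $f(Y^Tu_j)\le\E f(G)+2t$.

Every $k\in S\setminus T^+$ was ranked no higher than $j$, so $h(\mu_k)\le2t+|\xi_k|$. By (\ref{eq:N}),
$$\tfrac14\sqrt{cm}\,N_t(b_{0k})\le N_t(\mu_k)+N_t(v_k)\le2+|\xi_k|/t+N_t(v_k).$$
Taking Euclidean norms over $k\in S\setminus T^+$ and using (\ref{eq:three}) gives $\mathcal M_t(T^+)\le16$. Hence $\mathcal M_{t/2}(T^+)\le32$, and $t(T^+)\le\max\{t/2,t_0\}$.

\emph{The number of iterations.} With high probability
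$$\tfrac12\sqrt{cm}\|B_0\|_F\le\|XB_0\|_F\le\|Y\|_F+\ell.$$
The first inequality is (G1). The second holds because the component of $E$ along $XB_0$ is normal with variance at most $1$. By (\ref{eq:N}), $\mathcal M_t(\emptyset)\le2(2+\|Y\|_F)\ell/t$. So $t(\emptyset)\le2^It_0$, where $I$ is the number of iterations, and $t(\hat T)=t_0$.
\end{proof}

\begin{proof}[Proof of the theorem]
By Lemma \ref{lem:kkt}, it is enough to show that the event
$$\mathcal E=\{z_j\in K_1\text{ for all }j\notin S,\ \ z_j\notin K_2\text{ for all }j\in S\}$$
has high probability. In case (a), $z_j\sim\cN(\sqrt{n_j}b_{0j},\Sigma)$, so $\Pb(\mathcal E^c)\le R_0$.

In case (b), condition on Steps 1 and 2, assume $\mathcal M_{t_0}(\hat T)\le32$, and work with the second subsample. The decomposition (\ref{eq:dec}) holds with $T=\hat T$. We write it as $z_j=\rho_jb_{0j}+v_j+g_j$, where $g_j\sim\cN(0,\Sigma)$ given $X''$.

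The vector $y_j=X''\Omega e_j/\Omega_{jj}$ has independent $\cN(0,1/\Omega_{jj})$ entries. It is independent of the columns $x_k$, $k\ne j$, and $x_j-y_j$ is a linear combination of those columns. Hence $\Omega_{jj}(u_j^Ty_j)^2$ is chi-square with $(1-o(1))n$ degrees of freedom. Given $y_j$ and $X''_{\hat T\setminus j}$, the variable $u_j^T(x_j-y_j)$ is centered normal with variance at most $1$. Under the same conditioning, the coefficients $u_j^Tx_k$ of $v_j$ are centered normal with covariance at most $I/c$. So $N_{t_0}(v_j)$ has mean at most $\tau Vc^{-1/2}$ and Lipschitz constant at most $Vc^{-1/2}$, with $V$ as in Lemma \ref{lem:pilot}. By (G1) and a union bound, with high probability
$$\rho_j\ge(1-\varepsilon/2)\sqrt{n_j}\quad\text{and}\quad N_{t_0}(v_j)\le\eta\qquad\text{for all }j.$$

Fix such an $X''$. Then $\E f(G\pm v_j/\eta)\le1+t_0\le18\ell$. By (G1), $R_\varepsilon\to0$ and $s\le p/3$, the following hold with high probability:
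\begin{gather*}
g_j\pm v_j/\eta\in K_1+20\ell\Ball\quad\text{and}\quad g_j+\varepsilon\ell\Ball\subset K_1\qquad\text{for all }j,\\
(1-\varepsilon)\sqrt{n_j}b_{0j}+g_j\notin K_2\qquad\text{for all }j\in S.
\end{gather*}
Let $|a|\le2/\varepsilon$ and $\eta'=|a|\eta$. For large $n$ we have $20\eta'\le(1-\eta')\varepsilon$, and convexity gives
\begin{equation}\label{eq:conv}
g_j+av_j=(1-\eta')g_j+\eta'(g_j\pm v_j/\eta)\in(1-\eta')(g_j+\varepsilon\ell\Ball)+\eta'K_1\subset K_1.
\end{equation}
Taking $a=1$ shows that $z_j\in K_1$ for $j\notin S$. For $j\in S$, let $a_j=(1-\varepsilon)\sqrt{n_j}/\rho_j\le1-\varepsilon/2$. Then
$$(1-\varepsilon)\sqrt{n_j}b_{0j}+g_j=a_jz_j+(1-a_j)\Big(g_j-\frac{a_j}{1-a_j}v_j\Big).$$
The last bracket lies in $K_1\subset K_2$ by (\ref{eq:conv}), and the left side lies outside $K_2$. Since $K_2$ is convex, $z_j\notin K_2$. So $\mathcal E$ has high probability.

For the converse, suppose $\tilde B$ minimizes (\ref{eq:est}). If some $j\notin S$ has weight $0$, stationarity gives $x_j^T(I-P_S)E=0$. If some $j\in S$ has weight $1$, it gives $\tilde b_j=0$. Both events have probability zero, so $\Pb(\hat B=\tilde B)\le\Pb(\mathcal E)$. Since $\Omega_{jj}\ge1$, the correlation matrix associated with $\Omega$ is at most $I/c$. Now (G5) with $\Lambda=1/c$, together with $1-x\le e^{-x}$, gives $\Pb(\mathcal E)\le e^{-cR_0}$.
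\end{proof}

\subsection*{Proof of Lemma \ref{lem:tau}}

A Euclidean norm has type 2 constant $1$. If two norms satisfy $N\le N'\le AN$, their constants differ by a factor of at most $A$.

(i) The triangle inequality gives $\tau^2\le r$, and John's ellipsoid theorem gives $\tau^2\le q$.

(ii) Let $h(\theta)\le t$ with $t\ge\ell$. Since $f(z)\ge\|z\|-\sqrt q-3\ell$, we have $\E\|\theta+G\|\le\sqrt q+5t$. The variance bound in (G1) then gives $\|\theta\|^2+q\le1+(\sqrt q+5t)^2$. Therefore
$$t\Ball\subset\{h\le t\}\subset t\,(26+10\sqrt q/\ell)^{1/2}\,\Ball.$$

(iii) For $\theta\in aK_1$ we have $f(\theta+G)\le\operatorname{dist}(G,(1-a)K_1)$. The right side has mean at most $1$, by the argument used for $\E f(G)$. So $\{h\le t\}$ contains both $aK_1$ and $t\Ball$. Together with $h\ge f-1$, this yields
$$\tfrac a2(K_1+t\Ball)\subset\{h\le t\}\subset2(K_1+t\Ball).$$
Splitting each $y_k$ into its two summands shows that the norm with unit ball $K_1+t\Ball$ has type 2 constant at most $\tau_1+1$. \qed

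\subsection*{Proof of Theorem \ref{thm:opt}}

We begin with a bound that applies to every selector. Its change of measure is that of Verd\'u and Han (1994). Under (D1), or under (D2) with $n\gg s\log p$, (G1) gives a deterministic $\nu=(1+o(1))\sqrt n$ and a constant $\Lambda>1$ such that, with high probability,
\begin{equation}\label{eq:design}
\max_j\|x_j\|\le\nu,\qquad\max_{|J|=s}\|X_J\|^2\le(\Lambda-1)\nu^2.
\end{equation}
For a compactly supported law $\pi$ on $\R^q\setminus\{0\}$, put
$$L(z)=\int e^{z^T\theta-\|\theta\|^2/2}\,d\pi(\theta),\qquad\beta(t)=\int\Pb(L(\theta+G)\le t)\,d\pi(\theta).$$

\begin{Lemma}\label{lem:lower}
Draw distinct indices $j_1,\dots,j_s$ uniformly. Give $B_0$ the rows $\theta_i/\nu$ at these indices and zeros elsewhere. Let $X$ satisfy (\ref{eq:design}), and let $\hat S$ be any selector.
\begin{itemize}
\item[(i)] If the $\theta_i$ are independent with law $\pi$, then for every $t>0$,
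$$\Pb(\hat S=S)\le\frac{st}{p-s+1}+(1-\beta(t))^{s/\Lambda}.$$
\item[(ii)] If $\theta_1\sim\pi$ and the other $\theta_i$ are fixed and non-zero, then $\Pb(\hat S=S)^2\le\E L(G)^2/(p-s+1)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Append $p$ samples with design $\operatorname{diag}(\sqrt{\nu^2-\|x_j\|^2})$, which the selector ignores. Now every column has norm $\nu$, and $\|X_J\|^2\le\Lambda\nu^2$ for $|J|=s$. Let
$$\zeta_i=\Big(Y-\sum_{l\ne i}x_{j_l}\theta_l^T/\nu\Big)^Tx_{j_i}/\nu,$$
and let $Q_i$ be the law obtained on replacing $\theta_i$ by $0$. The joint law of $Y$, the indices and $(\theta_l)_{l\ne i}$ has density $L(\zeta_i)$ with respect to $Q_i$. Under $Q_i$, given $Y$ and the other indices, $j_i$ is uniform on $p-s+1$ values. Hence
$$Q_i(\hat S=\{j_1,\dots,j_s\})\le1/(p-s+1).$$
Cauchy--Schwarz now gives (ii).

We also get $\Pb(\hat S=S,\ L(\zeta_i)\le t)\le t/(p-s+1)$ for each $i$. It remains to bound the probability that all $L(\zeta_i)$ exceed $t$. Under $\Pb$ we have $\zeta_i=\theta_i+E^Tx_{j_i}/\nu$. Apply (G5) given the indices and the $\theta_i$, and then average over each $\theta_i$ using the concavity of $x^{1/\Lambda}$. The result is at most $(1-\beta(t))^{s/\Lambda}$.
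\end{proof}

It is enough to prove the theorem with $(1+\delta)^4$ in place of $1+\delta$, for $\delta\in(0,1)$. All constants and $o(1)$ terms below are uniform over sets $\Theta$ with the same $c_0$.

\emph{Step 1: a good test against every prior.} Let $\pi$ be finitely supported in $\nu\Theta$, and take $t=c_0(p-s+1)/(3s)$, which tends to infinity. Recoverability and Lemma \ref{lem:lower}(i) give $(1-\beta(t))^{s/\Lambda}\ge c_0/3$ for large $n$. So for a constant $c_2$,
$$\beta(t)\le\beta_0:=1-e^{-c_2/s}\le c_2/s.$$

We next bound the size of the test that rejects when $L>t$. Let $H(u)=\Pb(\log L(G)\le u)$ and $u_0=\log t$. Since $\log L$ is convex, $H$ is log-concave by (G4). Markov's inequality gives $H(u)\ge1-e^{-u}$, so $H(u_0-1)\ge1/2$ for large $n$. Moreover,
$$H(u_0)-H(u_0-1)\le\frac et\,\E\big[L(G)1\{L(G)\le t\}\big]=\frac{e\beta(t)}t=O(1/p).$$
Thus $\log H$ increases by $O(1/p)$ on $[u_0-1,u_0]$. By concavity it increases by $O(p^{-1}\log p)$ on $[u_0,u_0+\log p]$. Since $H(u_0+\log p)\ge1-1/p$, there is a constant $c_3$ with
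$$\Pb(L(G)>t)\le-\log H(u_0)\le\alpha:=c_3p^{-1}\log p.$$

\emph{Step 2: one convex acceptance region.} Let $\Theta'=\nu\Theta\cap(2\sqrt q+5\ell)\Ball$. If $\Theta'$ is empty, go to Step 5 with $K'=\R^q$ and the $\varepsilon$ of Step 4. Otherwise let $\Theta''\subset\Theta'$ be a finite $1$-net of $\Theta'$.

The vectors of type II errors on $\Theta''$ of randomized level $\alpha$ tests form a convex set, which is compact by weak compactness of the set of tests. By Step 1 and the minimax theorem, there is a level $\alpha$ test whose errors on $\Theta''$ are all at most $\beta_0$, and which is most powerful against some prior $\pi^*$ on $\Theta''$. The likelihood ratio $L^*$ of $\pi^*$ is convex, real analytic and not constant, so its level sets are null. By the Neyman--Pearson lemma, this test accepts almost everywhere on a closed convex set $K=\{L^*\le t^*\}$ and rejects off it, with $\gamma(K)=1-\alpha$.

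Let $\psi(\theta)=\Phi^{-1}(\gamma(K-\theta))$. The Lipschitz property in (G3) and normal tail estimates give
$$\psi(0)=(\sqrt2-o(1))\ell,\qquad\psi(\theta)\le\Phi^{-1}(\beta_0)+1\le-\sqrt{2\log s}+O(1)\quad\text{for }\theta\in\Theta'.$$

\emph{Step 3: increasing the signal.} Let $\theta\in\Theta'$ and $a\ge1+\delta$. By concavity of $\psi$, for large $n$,
$$\psi(a\theta)\le\psi(\theta)+(a-1)(\psi(\theta)-\psi(0))\le-\sqrt{2\log s}-\delta\ell.$$
Hence $\Pb(a\theta+G\in K)\le s^{-1}p^{-\delta^2/2}$.

\emph{Step 4: creating a margin.} Theorem \ref{thm:oracle} needs a Euclidean margin, but for large $q$ a small enlargement of $K$ can greatly increase its measure. We therefore smooth $K$ first. Put
$$\varrho=\frac1{1+\delta},\qquad\varphi(z)=\Pb\big(\varrho z+\sqrt{1-\varrho^2}\,G\in K\big),\qquad K'=\{\varphi\ge1/2\},\qquad\varepsilon=\delta^{3/2}/3.$$
By (G3), $\Phi^{-1}\circ\varphi$ is concave, with Lipschitz constant at most $\varrho/\sqrt{1-\varrho^2}\le(2\delta)^{-1/2}$. So $K'$ is closed and convex, and
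$$\varphi\ge\Phi\big(-3\varepsilon\ell/\sqrt{2\delta}\big)=p^{-\delta^2/4-o(1)}\qquad\text{on }K'+3\varepsilon\ell\Ball.$$
For every $y$ we have $\E\varphi(y+G)=\Pb(\varrho y+G\in K)$. Markov's inequality for $1-\varphi(G)$ gives $\Pb(G\notin K')\le2\alpha$. Markov's inequality for $\varphi(a\theta+G)$, together with Step 3, gives
\begin{equation}\label{eq:typeII}
\Pb(a\theta+G\in K'+3\varepsilon\ell\Ball)\le s^{-1}p^{-\delta^2/4+o(1)}\qquad\text{for }\theta\in\Theta',\ a\ge(1+\delta)^2.
\end{equation}

\emph{Step 5: the reference distribution.} For $i=1,2,3$ define the symmetric compact convex sets
$$A_i=(K'+i\varepsilon\ell\Ball)\cap(-K'+i\varepsilon\ell\Ball)\cap(\sqrt q+2\ell+i\varepsilon\ell)\Ball.$$
They satisfy $A_i+\varepsilon\ell\Ball\subset A_{i+1}$. Take $K_1=A_2$ and $K_2=A_3$. By (G1) and (G2), for large $n$,
\begin{equation}\label{eq:typeI}
\Pb(G+\varepsilon\ell\Ball\not\subset K_1)\le\Pb(G\notin A_1)\le2\Phi\big(-(\sqrt2+\varepsilon-o(1))\ell\big)+p^{-2}\le p^{-1-\varepsilon}.
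\end{equation}

Let $b_{0j}\in\Theta_\delta$. We have $\kappa\sqrt{n_j}\ge\sqrt n$ and $1-\varepsilon\ge(1+\delta)^{-1}$, and $\nu\le(1+\delta)\sqrt n$ for large $n$. So $(1-\varepsilon)\sqrt{n_j}b_{0j}$ equals $a\theta$ for some $\theta\in\nu\Theta$ and $a\ge(1+\delta)^2$. The same is true of $\sqrt{n_j}b_{0j}$. If $\theta\in\Theta'$, then (\ref{eq:typeII}) bounds $\Pb(a\theta+G\in K_2)$. Otherwise $a\theta+G\in K_2$ forces $\|G\|\ge\sqrt q+2\ell$, which has probability at most $p^{-2}$. Hence $R_\varepsilon\to0$ and $R_0\to0$, uniformly over $\mathcal B(\Theta_\delta)$.

Choose $F$ by Lemma \ref{lem:F}. Then $\underline w=1$ and $\overline w=0$, so any $\lambda\gg\sqrt{n(q+\log p)}$ satisfies (A1). Under (D2) take $r=s$. By Lemma \ref{lem:tau}(i)--(ii) and (\ref{eq:n}), a suitable $m$ exists. Theorem \ref{thm:oracle}(3) now applies along every sequence $B_0\in\mathcal B(\Theta_\delta)$, which gives the uniform statement.

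For a union of $p^{o(1)}$ sets, intersect their sets $A_i$. This multiplies the bound in (\ref{eq:typeI}) by $p^{o(1)}$, and does not increase the second term of (\ref{eq:R}). \qed

\subsection*{Proof of Theorem \ref{thm:sparse}}

Write $a_*=A+A'$, with $A=\sqrt{2\log p+2k\log(q/k)}$ and $A'=\sqrt{2\log s}$. The assumptions give $k=o(\ell^2)$ and $\sqrt2\ell\le a_*=O(\ell)$.

(1) Fix $\varepsilon>0$ with $(1-\varepsilon)(1+\delta)\ge1+4\varepsilon$. Let
$$K_i=\{z:\|z\|_{(k)}\le A+(i+1)\varepsilon\ell\},\qquad i=1,2,$$
and let $F$ be uniform on $K_2$. Halfspace depth is positive exactly on the interior of $K_2$, so $\underline w=1$ and $\overline w=0$. Take $\|\cdot\|_\diamond=\|\cdot\|$ and $\lambda\gg\sqrt{n(q+\log p)}$. By (G1) and a union bound over sets of $k$ coordinates,
\begin{equation}\label{eq:topk}
\Pb(\|G\|_{(k)}>\sqrt k+x)\le(eq/k)^ke^{-x^2/2}.
\end{equation}
Hence $\Pb(\|G\|_{(k)}>A+\varepsilon\ell)=o(1/p)$. Each signal $\theta$ appearing in $R_\varepsilon$ or $R_0$ has $\|\theta\|_{(k)}\ge a_*+4\varepsilon\ell$. Projecting on the direction of its $k$ largest entries gives
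$$\Pb(\theta+G\in K_2)\le\Phi(-A'-\varepsilon\ell)=o(1/s).$$
So $R_\varepsilon$ and $R_0$ tend to zero uniformly.

Under (D2) we take $r=s$, and must check that $\tau=O(\ell)$. By (\ref{eq:topk}), the median of $\|G\|_{(k)}$ is at most $\sqrt{2k\log(q/k)}+o(\ell)$. This is at most $(1-a)A$ for a constant $a>0$, so Lemma \ref{lem:tau}(iii) applies. Let $V^2=\sum_i\|y_i\|_{(k)}^2$. The variable $\|\sum_i\zeta_iy_i\|_{(k)}$ is a maximum of $\binom qk$ Euclidean norms, each with mean and Lipschitz constant at most $V$. By (G1), $\tau_1^2=O(1+\log\binom qk)=O(\ell^2)$. Theorem \ref{thm:oracle} now gives the claim.

(2) Take $k$ disjoint blocks of $d=\lfloor q/k\rfloor$ coordinates, and put $a=(1-\delta)a_*\nu/\sqrt n$. Then $a$ is of order $\ell$, and $a\le(1-\delta/2)a_*$ for large $n$. Let $\pi$ place the value $a/\sqrt k$ at one uniformly chosen coordinate of each block, independently over blocks.

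Let $g_i$ be the noise at the chosen coordinate of block $i$. Then
$$L(\theta+G)=\prod_{i=1}^k(e^{\xi_i}+U_i),\qquad\xi_i=\frac{a^2}{2k}+\frac{ag_i}{\sqrt k}-\log d,$$
where $U_i\ge0$ depends only on the other coordinates and $\E U_i\le1$. Write $g=\bar g\,\mathbf 1/\sqrt k+g^\perp$, with $g^\perp$ orthogonal to $\mathbf 1$ and $\bar g$ standard normal. Since $e^\xi+U\le e^{\xi_+}(1+U)$,
$$\log L(\theta+G)\le\big(a^2/2+a\bar g-k\log d\big)_++\Big[a\|g^\perp\|+\sum_i\log(1+U_i)\Big].$$
The square bracket is non-negative and independent of $\bar g$. Its mean is at most $a\sqrt k+k=o(\ell^2)$, so it is $o(\ell^2)$ with high probability.

Take $t=p/(s\log p)$. Then $\log t\ge c_1\ell^2/2$ for large $n$, and $\log t+k\log d=(A^2-A'^2)/2-o(\ell^2)$. It follows that
$$\beta(t)\ge(1-o(1))\,\Phi\Big(\frac{A^2-A'^2}{2a}-\frac a2-o(\ell)\Big)\ge(1-o(1))\,\Phi(2x-A'),\qquad x=\delta\ell/8.$$
For the second inequality, note that $y\mapsto(A^2-A'^2)/(2y)-y/2$ has derivative at most $-1/2$ and equals $-A'$ at $y=a_*$.

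Along indices $n$ with $A'\le x$, we have $\beta(t)\to1$. Along the others, $s\beta(t)\ge(1-o(1))s\Phi(x-A')$, which is at least a constant times $e^{x^2/2}/\ell$ and tends to infinity. In both cases the bound of Lemma \ref{lem:lower}(i) tends to zero.

(3) Put $a=(q\log p)^{1/4}\nu/\sqrt n$. In Lemma \ref{lem:lower}(ii), let $\theta_2=\dots=\theta_s=ae_q$, and let $\pi$ be uniform on the sphere of radius $a$ in the first $q-1$ coordinates. For independent $\theta,\theta'\sim\pi$,
$$\E L(G)^2=\E e^{\theta^T\theta'}\le\exp\Big(\frac{a^4}{2(q-1)}\Big)=p^{1/2+o(1)}.$$
So the average success probability tends to zero. Each matrix drawn from this prior is an orthogonal transform of one whose non-zero rows are $ae_1/\nu$ or $ae_q/\nu$, and that matrix lies in $\mathcal B(\Theta)$. An invariant selector has the same success probability at both matrices, which proves the claim. \qed

\end{document}
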